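# A Short Proof of the Convergence Rate of the Robust Local Linear Estimator for Spatial Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the almost complete convergence rate stated in **(Abeidallah, Belguerna and Laala 2022)** for the local linear M-estimator with a functional covariate on a polynomially mixing random field. The loss is convex, and the score has conditional moments of every order but may be unbounded. The proof evaluates the empirical score at four deterministic points and controls it with one exponential martingale. It needs no uniform approximation, covering or coupling. Some hypotheses of the original statement are misprinted. In particular, the range given for the exponent in the joint small-ball condition is empty. We use the range that the original argument needs, with its endpoint for bounded scores, and show by an example that the rate can fail beyond it.

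**Keywords:** Spatial data, Functional data, Robust regression, Local linear method, Almost complete convergence, Strong mixing.

**AMS Mathematics Subject Classification 2020:** 62G08, 62G20, 62G35, 62M40, 62R10.

---

## 1. Introduction

Curves recorded at the sites of a spatial grid are both infinite-dimensional and dependent. We refer to **(Cressie 1993)** for spatial statistics and to **(Ferraty and Vieu 2006)** for nonparametric functional data analysis. A natural way to regress a scalar response on such a curve is to combine local linear fitting **(Fan and Gijbels 1996)**, in the functional form of **(Barrientos-Marin, Ferraty and Vieu 2010)**, with M-estimation **(Huber 1964)**.

This combination was studied for independent data in **(Belarbi, Chemikh and Laksaci 2018)**. For random fields, quantiles are treated in **(Almanjahie et al. 2020)** and expectiles in **(Laksaci et al. 2023)**. For least squares on mixing sequences, see **(Matsuoka and Torrent 2026)**. Our subject is Theorem 1 of **(Abeidallah, Belguerna and Laala 2022)**, cited below as ABL, which concerns a general smooth convex loss on a random field.

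The argument of ABL has three layers. A lemma modelled on **(Koenker and Zhao 1996)** reduces the theorem to a uniform linearization of the score. A net of growing size reduces that linearization to pointwise estimates. These are obtained from the blocks of **(Tran 1990)**, the coupling of **(Carbon, Tran and Wu 1997)** and Bernstein's inequality. The summands are treated as bounded, and a further truncation is invoked for unbounded scores.

We replace the first two layers by a four-point lemma whose proof is one application of the subgradient inequality. We replace the coupling, Bernstein's inequality and the truncation of the score by one application of an exponential martingale. The only result on dependent variables that we quote is Davydov's covariance inequality.

Both devices have classical origins. Convexity as a shortcut in M-estimation is developed in **(Niemiro 1992)** and **(Hjort and Pollard 1993)**, whose argmin lemma still involves a supremum over a ball. Our Lemma 1 is a planar version of the two-point argument for monotone estimating equations **(Huber 1964)**, obtained by the cutting-plane principle **(Kelley 1960)**. Normalizing by conditional Laplace transforms is standard for martingales **(Freedman 1975)**. Inequalities related to our Lemma 4 appear in **(Rio 2000)** and **(Delyon 2009)**. We keep Tran's blocks, the usual separation of near and far covariances, and the usual computation of kernel moments **(Demongeot et al. 2013)**. Our contribution is the short route that these ingredients give to the theorem.

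Section 2 defines the estimator. Section 3 gives the hypotheses and explains the corrections to their printed form. Section 4 states the results, and Section 5 proves them.

## 2. The spatial data and the robust local linear estimator

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb N^N$, be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Each $Z_{\mathbf i}$ has the law of $(X,Y)$, and we fix a regular conditional law of $Y$ given $X$. The field is observed on
$$I_{\mathbf n}=\{\mathbf i:1\le i_k\le n_k,\ k=1,\dots,N\},\qquad \hat n=n_1\cdots n_N .$$
The multi-index $\mathbf n$ tends to infinity with bounded ratios $n_j/n_k$. We write $\xi_{\mathbf n}=O_{a.co.}(r_{\mathbf n})$ if $\sum_{\mathbf n}\mathbb P(|\xi_{\mathbf n}|>Ar_{\mathbf n})<\infty$ for some $A$.

Fix $x\in\mathcal F$ and a convex loss $\rho:\mathbb R\to\mathbb R$ with right derivative $\psi$. The robust regression $\theta_x$ is the unique minimizer of
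$$t\mapsto \mathbb E[\rho(Y-t)\mid X=x].\tag{1}$$
Let $\beta$ and $\delta$ be real functions on $\mathcal F^2$ with $|\delta|=d$, let $K$ be a kernel, and let $h=h_{\mathbf n}$ be a bandwidth. The estimator $\hat\theta_x$ is the first coordinate of a minimizer of
$$(b_0,b_1)\mapsto\sum_{\mathbf i\in I_{\mathbf n}}\rho\big(Y_{\mathbf i}-b_0-b_1\beta(X_{\mathbf i},x)\big)\,K\big(\delta(x,X_{\mathbf i})/h\big).\tag{2}$$
It is defined arbitrarily if there is no minimizer.

Let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, and let $\mathcal B(E)=\sigma(Z_{\mathbf i}:\mathbf i\in E)$. As in ABL, we assume that for all finite sets of sites $E,E'$,
$$\alpha\big(\mathcal B(E),\mathcal B(E')\big)\le C\min(\operatorname{Card}E,\operatorname{Card}E')\,\varphi\big(\operatorname{dist}(E,E')\big),\tag{3}$$
where the distance is Euclidean, $\varphi\downarrow0$, and
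$$\sum_{i\ge1}i^{\nu}\varphi(i)<\infty\quad\text{for some }\nu>0.\tag{4}$$
ABL call this exponent $\delta$. Since $\varphi$ is nonincreasing, (4) gives $\varphi(t)\le Ct^{-\nu-1}$ for $t\ge1$.

## 3. Hypotheses

The letters $C,c$ denote positive constants independent of $\mathbf n$. Let $N_x$ be a neighbourhood of $x$ and let $J=[\theta_x-\tau,\theta_x+\tau]$ with $\tau>0$. Put $B(x,r)=\{z:d(x,z)\le r\}$ and $\phi_x(r)=\mathbb P(X\in B(x,r))$.

**(H1)** We have $\phi_x(r)>0$ for $r>0$, and for each $t\in(-1,1)$,
$$\mathbb P\big(-r\le\delta(x,X)\le tr\big)/\phi_x(r)\to\chi_x(t)\quad\text{as }r\to0 .$$

**(H2)** For some $a$ with $1<a<(\nu+1)/N-1$,
$$\sup_{\mathbf i\ne\mathbf j}\mathbb P\big(X_{\mathbf i}\in B(x,h),\,X_{\mathbf j}\in B(x,h)\big)\le C\phi_x(h)^{1+1/a}.$$
The endpoint $a=(\nu+1)/N-1$ is also allowed if $\psi(Y-t)$, $t\in J$, is bounded on $\{X\in N_x\}$.

**(H3)** For every $q\ge2$ and $t\in J$, we have $\mathbb E[|\psi(Y-t)|^q\mid X]\le C_q$ almost surely on $\{X\in N_x\}$.

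**(H4)** The function $\Gamma(z,t)=\mathbb E[\psi(Y-t)\mid X=z]$ is finite on $N_x\times J$. For some $k_1>0$ it satisfies there
$$|\Gamma(z,t)-\Gamma(x,t)|\le C\,d(x,z)^{k_1}.$$
Moreover, $\Gamma(x,\cdot)$ has a derivative $\gamma(x,\theta_x)$ at $\theta_x$.

**(H5)** $\sup_{z\in B(x,r)}|\beta(z,x)-\delta(x,z)|=o(r)$ as $r\to0$.

**(H6)** The kernel $K\ge0$ vanishes outside $[-1,1]$ and is differentiable on $[-1,1]$ with integrable derivative. The matrix
$$D=\begin{pmatrix}m_0&m_1\\ m_1&m_2\end{pmatrix},\qquad m_l=K(1)-\int_{-1}^1\big(t^lK(t)\big)'\chi_x(t)\,dt,$$
is positive definite.

**(H7)** We have $h\to0$, and $\phi_x(h)\ge c\,\hat n^{\,5N/\nu-1+\eta_0}$ for some $\eta_0>0$.

### Comments on the hypotheses

The numbering is that of ABL, but we list only what the proof uses. We do not need strict convexity or smoothness of $\rho$, the conditional density, or their conditions (H4)(ii), (H4′) and (H5)(i). Nor do we need the Hölder condition in $t$, whose exponent they call $k_2$. Our constants in (H3) may depend on $q$, so unbounded scores are included.

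Three points in the printed statement need correction.

1. In (H1), the limit is printed as $h\to\infty$ and the endpoints of the intervals are inconsistent. We use the version under which their matrix $D$ is the limit of the design matrix.

2. ABL assume $\gamma(x,\theta_x)>0$. But $\Gamma(x,\cdot)$ is nonincreasing, so $\gamma(x,\theta_x)\le0$. We assume $\gamma(x,\theta_x)\neq0$, which covers either sign convention.

3. The range in (H2) is printed as $1<a<N^{-1}$, which is empty. Their covariance estimate treats the score as bounded and uses $\sum_{\mathbf j\in\mathbb Z^N}\|\mathbf j\|^{Na}\varphi(\|\mathbf j\|)<\infty$. This is (4) with exponent $N(a+1)-1$, so our range contains the one their argument needs. One might instead guess that $1<a<\nu/N$ was meant. For $N=1$ that is our range. For $N\ge2$ it makes the theorem false, by Proposition 1 below.

## 4. Main result

Put
$$\varepsilon_{\mathbf n}=\left(\frac{\log\hat n}{\hat n\,\phi_x(h)}\right)^{1/2}.$$

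**Theorem 1.** *Assume (3), (4), (H1)–(H7) and $\gamma(x,\theta_x)\ne0$. For all large $\mathbf n$, outside an event of probability at most $C\hat n^{-1-2/\nu}$, the criterion (2) attains its minimum and every minimizer satisfies $|b_0-\theta_x|\le C(h^{k_1}+\varepsilon_{\mathbf n})$. Consequently,*
$$|\hat\theta_x-\theta_x|=O\big(h^{k_1}\big)+O\left(\Big(\frac{\log\hat n}{\hat n\,\phi_x(h)}\Big)^{1/2}\right)\qquad a.co.$$

Since $h^{k_1}\le h^{\min(k_1,k_2)}$ for $h\le1$, this gives the rate stated in ABL.

The next result is not used in the proof of Theorem 1. It justifies the range in (H2).

**Proposition 1.** *Let $\nu\ge10N$ and $a>(\nu+1)/N-1$. There is a model with quadratic loss, $k_1=k_2=1$ and $\gamma(x,\theta_x)=-1$ that satisfies (3), (4), (H1), (H3)–(H7) and the inequality in (H2) with this $a$, but in which $(\hat\theta_x-\theta_x)/(h+\varepsilon_{\mathbf n})$ is not bounded in probability. The model also satisfies the conditions of ABL that we dropped.*

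## 5. Proofs

We begin with a deterministic lemma. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

**Lemma 1.** *Let $L:\mathbb R^2\to\mathbb R$ be convex and let $r,R>0$. Suppose that for each $e\in\{\pm e_1,\pm e_2\}$ there are a point $v_e$ and a subgradient $g_e$ of $L$ at $v_e$ such that*
$$\|v_e\|_\infty\le R,\qquad \|g_e-re\|_1\le r/2 .$$
*Then $L$ attains its minimum, and every minimizer lies in $[-3R,3R]^2$.*

### Proof of Lemma 1

Let $\|u\|_\infty>3R$, and choose $e$ with $\langle e,u\rangle=\|u\|_\infty$. Then
$$L(u)-L(v_e)\ge\langle g_e,u-v_e\rangle\ge r(\|u\|_\infty-R)-\tfrac r2(\|u\|_\infty+R)>0 .$$
Thus every point outside the square has a larger value than some point inside it. On the square, the continuous function $L$ attains its minimum. ∎

### Proof of Theorem 1

Write $\theta=\theta_x$, $\gamma=\gamma(x,\theta_x)$, $\phi=\phi_x(h)$, and
$$K_{\mathbf i}=K\big(\delta(x,X_{\mathbf i})/h\big),\qquad W_{\mathbf i}=\big(1,\ \beta(X_{\mathbf i},x)/h\big)^{\top}.$$
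In the variable $u=(b_0-\theta,\,hb_1)^\top$, the criterion (2) divided by $\hat n\phi$ is the convex function
$$L_{\mathbf n}(u)=\frac1{\hat n\phi}\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}\,\rho\big(Y_{\mathbf i}-\theta-\langle u,W_{\mathbf i}\rangle\big).$$
A subgradient at $u$ is
$$G_{\mathbf n}(u)=-\frac1{\hat n\phi}\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}\,\psi\big(Y_{\mathbf i}-\theta-\langle u,W_{\mathbf i}\rangle\big)W_{\mathbf i}.$$
The matrix $H=-\gamma D$ is invertible. We need the mean and the fluctuation of $G_{\mathbf n}$ at a single deterministic point. In the next two lemmas, the hypotheses of Theorem 1 hold and $C$ does not depend on $v$.

**Lemma 2.** *As $\mathbf n\to\infty$ and $v\to0$,*
$$\|\mathbb EG_{\mathbf n}(v)-Hv\|_1\le Ch^{k_1}+o(\|v\|_\infty).$$

**Lemma 3.** *For all large $\mathbf n$ and each deterministic $v$ with $\|v\|_\infty\le\tau/3$,*
$$\mathbb P\big(\|G_{\mathbf n}(v)-\mathbb EG_{\mathbf n}(v)\|_1>C\varepsilon_{\mathbf n}\big)\le C\hat n^{-1-2/\nu}.$$

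Let $C_0$ be a constant valid in both lemmas, and set
$$r=4C_0(h^{k_1}+\varepsilon_{\mathbf n}),\qquad v_e=rH^{-1}e,\qquad e\in\{\pm e_1,\pm e_2\}.$$
By (H7), $r\to0$. So for large $\mathbf n$, outside an event of probability at most $4C_0\hat n^{-1-2/\nu}$, all four points satisfy
$$\|G_{\mathbf n}(v_e)-re\|_1\le r/4+o(r)\le r/2 .$$
Lemma 1 with $R=r\max_e\|H^{-1}e\|_\infty$ gives the first assertion. The second follows because
$$\sum_{\mathbf n}\hat n^{-1-2/\nu}\le\Big(\sum_{k\ge1}k^{-1-2/\nu}\Big)^N<\infty .\qquad∎$$

It remains to prove Lemmas 2 and 3. We take $\mathbf n$ so large that $B(x,h)\subset N_x$ and, by (H5), $\|W_{\mathbf i}\|_1\le3$ whenever $X_{\mathbf i}\in B(x,h)$. For such sites, $\theta+\langle v,W_{\mathbf i}\rangle\in J$ if $\|v\|_\infty\le\tau/3$. Since $\psi$ is monotone,
$$\sup_{t\in J}|\psi(Y-t)|\le|\psi(Y-\theta-\tau)|+|\psi(Y-\theta+\tau)| .\tag{5}$$

### Proof of Lemma 2

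Let $T=\delta(x,X)/h$ and $W=(1,\beta(X,x)/h)^\top$. For $g(t)=t^lK(t)$ and $|T|\le1$,
$$g(T)=g(1)-\int_{-1}^1g'(t)\mathbf 1_{\{T\le t\}}\,dt .$$
Hence $\mathbb E[T^lK(T)]/\phi\to m_l$, by (H1) and dominated convergence. By (H5), $W=(1,T)^\top+o(1)$ uniformly on $\{|T|\le1\}$. Therefore
$$\mathbb E[K(T)WW^\top]/\phi\to D.\tag{6}$$

By (5) and Fubini's theorem, the increment of (1) from $\theta$ to $t\in J$ is $-\int_\theta^t\Gamma(x,s)\,ds$. Since $\theta$ is a minimizer and $\Gamma(x,\cdot)$ is continuous at $\theta$, we get $\Gamma(x,\theta)=0$. Then (H4) gives, uniformly on $\{|T|\le1\}$,
$$\Gamma\big(X,\theta+\langle v,W\rangle\big)=\gamma\langle v,W\rangle+o(\|v\|_\infty)+O(h^{k_1}).$$
Multiply by $-K(T)W/\phi$ and take expectations. The left side becomes $\mathbb EG_{\mathbf n}(v)$, and (6) gives the result. ∎

### Proof of Lemma 3

We use Davydov's inequality **(Hall and Heyde 1980, Theorem A.5 and Corollary A.2)**: for $2<q\le\infty$ and real random variables $U,V\in L^q$,
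$$|\operatorname{Cov}(U,V)|\le8\,\alpha\big(\sigma(U),\sigma(V)\big)^{1-2/q}\|U\|_q\|V\|_q.\tag{7}$$
It yields the following deviation bound, which requires no boundedness.

**Lemma 4.** *Let $U_1,\dots,U_m$ be centred and square integrable, and put $\alpha_j=\alpha(\sigma(U_j),\sigma(U_1,\dots,U_{j-1}))$. For $t>0$,*
$$\mathbb P\Big(\sum_jU_j>t+1+\sum_j\mathbb EU_j^2\Big)\le e^{-t}+\sum_j\big(24\alpha_j+\mathbb P(U_j>1)\big).$$

*Proof.* Put $V_j=\exp(\min(U_j,1))$ and $M_j=\mathbb E[V_j\mid U_1,\dots,U_{j-1}]$. Then $0<V_j\le3$ and $V_j\le1+U_j+U_j^2$, so $\mathbb EV_j\le1+\mathbb EU_j^2$.

By successive conditioning, $\prod_jV_j/M_j$ has mean $1$. Markov's inequality and $\log y\le y-1$ show that, outside an event of probability at most $e^{-t}$,
$$\sum_j\min(U_j,1)\le t+\sum_j\log M_j\le t+\sum_j\mathbb EU_j^2+\sum_j|M_j-\mathbb EV_j| .$$
By (7) with $q=\infty$,
$$\mathbb E|M_j-\mathbb EV_j|=\operatorname{Cov}\big(V_j,\operatorname{sign}(M_j-\mathbb EV_j)\big)\le24\alpha_j .$$
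So the last sum exceeds $1$ with probability at most $24\sum_j\alpha_j$. Finally, $\min(U_j,1)=U_j$ unless $U_j>1$. ∎

Now let $\zeta_{\mathbf i}$ be either coordinate of $K_{\mathbf i}\psi(Y_{\mathbf i}-\theta-\langle v,W_{\mathbf i}\rangle)W_{\mathbf i}$. It vanishes unless $X_{\mathbf i}\in B(x,h)$. By (5) and (H3),
$$\mathbb E|\zeta_{\mathbf i}|^s\le C_s\phi\le C_s\qquad(1\le s<\infty).\tag{8}$$

*Covariances.* Put
$$\kappa=\frac N{\nu+1}+\frac a{a+1},\qquad q=\frac2{1-\kappa},$$
and define $R\ge1$ by $R^{-\nu-1}=\phi^{1+1/a}$. The range in (H2) says that $\kappa<1$, or that $\kappa=1$ and $\zeta_{\mathbf i}$ is bounded. In both cases $\|\zeta_{\mathbf i}\|_q\le C$.

For $\mathbf i\ne\mathbf j$, Hölder's inequality, (H2) and (8) give
$$|\operatorname{Cov}(\zeta_{\mathbf i},\zeta_{\mathbf j})|\le C\phi^{(1+1/a)\kappa}+C\phi^2\le CR^{-\kappa(\nu+1)} .$$
By (3) and (7), the same covariance is at most $C\|\mathbf i-\mathbf j\|^{-\kappa(\nu+1)}$ in absolute value. Since $\kappa(\nu+1)>N$,
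$$\sum_{\mathbf j}|\operatorname{Cov}(\zeta_{\mathbf i},\zeta_{\mathbf j})|\le C\phi+C\sum_{\mathbf k\in\mathbb Z^N}\max(R,\|\mathbf k\|)^{-\kappa(\nu+1)}\le C\phi+CR^{N-\kappa(\nu+1)}\le C\phi .\tag{9}$$
The last step uses $R^{N-\kappa(\nu+1)}=R^{-(\nu+1)a/(a+1)}=\phi$.

*Blocks.* Tile $\mathbb Z^N$ by cubes of side $p=\lceil\hat n^{2/\nu}\rceil$, and colour each cube by its index in $\mathbb Z^N$ modulo $2$. There are $2^N$ colours, and distinct cubes of one colour are more than $p$ apart.

Fix a colour, and let $Q_1,\dots,Q_m$ be the nonempty intersections of its cubes with $I_{\mathbf n}$. Set
$$U_j=\varepsilon_{\mathbf n}\sum_{\mathbf i\in Q_j}(\zeta_{\mathbf i}-\mathbb E\zeta_{\mathbf i}).$$
By (9) and (3) respectively,
$$\sum_j\mathbb EU_j^2\le C\varepsilon_{\mathbf n}^2\hat n\phi=C\log\hat n,\qquad \sum_j\alpha_j\le C\hat n\varphi(p)\le C\hat n^{-1-2/\nu}.$$
Condition (H7) forces $\nu>5N$ and gives $\varepsilon_{\mathbf n}\le C\hat n^{-5N/(2\nu)}$. Take $s=6\nu/N$. By (8) and Minkowski's inequality, $\|U_j\|_s\le C\varepsilon_{\mathbf n}p^N\le C\hat n^{-N/(2\nu)}$. Hence
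$$\sum_j\mathbb P(|U_j|>1)\le\hat n\cdot C\hat n^{-3}=C\hat n^{-2}.$$

Apply Lemma 4 to $(U_j)$ and to $(-U_j)$ with $t=2\log\hat n$. It gives $|\sum_jU_j|\le C\log\hat n$ outside an event of probability at most $C\hat n^{-1-2/\nu}$. Add over the $2^N$ colours and the two coordinates, and divide by $\varepsilon_{\mathbf n}\hat n\phi=\log\hat n/\varepsilon_{\mathbf n}$. This proves Lemma 3 and completes the proof of Theorem 1. ∎

### Proof of Proposition 1

The example has rare large clusters of sites that lie close to $x$ and share one response.

*The field.* Choose $\sigma$ with $\nu+1<\sigma<N(a+1)$, and put $\omega=\sigma a/(a+1)$. Note that $a>9$ and $\omega>9N$. Attach to each $\mathbf j\in\mathbb Z^N$ three variables, all mutually independent:

- a radius $R_{\mathbf j}$ with $\mathbb P(R_{\mathbf j}\ge r)=r^{-\sigma-N}$ for $r\ge1$;
- a variable $V_{\mathbf j}$ uniform on $[-1,1]$;
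- a standard normal variable $\xi_{\mathbf j}$.

Say that $\mathbf j$ covers $\mathbf i$ if $\|\mathbf i-\mathbf j\|\le R_{\mathbf j}$. Almost surely, each $\mathbf i$ is covered by itself and by finitely many other sites. Let $\pi(\mathbf i)$ be the covering site with the largest radius, and let $\Lambda_{\mathbf i}$ be that radius. For $r\ge1$,
$$cr^{-\sigma}\le\mathbb P(\Lambda_{\mathbf i}\ge r)\le\sum_{\mathbf k}\max(r,\|\mathbf k\|)^{-\sigma-N}\le Cr^{-\sigma}.\tag{10}$$
The lower bound comes from the sites within distance $r$ of $\mathbf i$. Define
$$X_{\mathbf i}=\operatorname{sign}(V_{\mathbf i})\min\big(|V_{\mathbf i}|,\Lambda_{\mathbf i}^{-\omega}\big),\qquad Y_{\mathbf i}=\xi_{\pi(\mathbf i)} .$$
Take $\mathcal F=\mathbb R$, $x=0$, $\beta(z,x)=\delta(x,z)=z-x$, $\rho(y)=y^2/2$, $\mathbf n=(\ell,\dots,\ell)$ and $h=\hat n^{-2/5}$. Let $K\ge0$ be even, of class $C^1$, supported in $(-1,1)$ and positive on $[-\frac12,\frac12]$.

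*The hypotheses.* The response $Y_{\mathbf i}$ is standard normal and independent of $X_{\mathbf i}$. Thus $\theta_x=0$ and $\Gamma(z,t)=-t$. Conditions (H3)–(H5) and the dropped conditions hold with $\tau=1/2$ and $k_1=k_2=1$.

By (10), $\mathbb P(\Lambda_{\mathbf i}^{-\omega}\le s)\le Cs^{1+1/a}$. Therefore $\phi_x(s)\sim s$ as $s\to0$, $\chi_x(t)=(1+t)/2$, and $D$ is diagonal and positive definite. The joint probability in (H2) is at most $h^2+Ch^{1+1/a}$. Condition (H7) holds with $\eta_0=1/10$.

To check mixing, let $\operatorname{dist}(E,E')=r\ge2$, and let $E^+$ be the set of sites at distance less than $r/2$ from $E$. Outside an event of probability at most $C\operatorname{Card}(E)\,r^{-\sigma}$, no site outside $E^+$ covers a site of $E$, and no site of $E^+$ has radius at least $r/2$.

When both properties hold, the field on $E$ equals the field built from the sites of $E^+$ alone, and the field on $E'$ equals the field built from the remaining sites alone. These two fields are independent. By symmetry in $E,E'$, (3) holds with $\varphi(r)=C(1+r)^{-\sigma}$, even for $(Z_{\mathbf i},\Lambda_{\mathbf i})$. Since $\sigma>\nu+1$, (4) holds.

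*Failure of the rate.* By (7), the sum over $I_{\mathbf n}$ of a uniformly bounded function of $(Z_{\mathbf i},\Lambda_{\mathbf i})$ has variance $O(\hat n)$. Since $\hat nh^2\to\infty$, (6) shows that
$$\hat D=(\hat n\phi)^{-1}\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}W_{\mathbf i}W_{\mathbf i}^\top\to D$$
in probability. As $D$ is diagonal, with probability tending to $1$ we have $\hat\theta_x=\sum_{\mathbf i}w_{\mathbf i}Y_{\mathbf i}$, where
$$w_{\mathbf i}=(\hat n\phi)^{-1}K_{\mathbf i}\langle e_1,\hat D^{-1}W_{\mathbf i}\rangle\ge cK_{\mathbf i}/(\hat nh)\quad\text{for all }\mathbf i\in I_{\mathbf n}.$$

Put $r=(h/2)^{-1/\omega}$, so that $r\le\ell$ for large $\ell$. Let $S$ count the sites of $I_{\mathbf n}$ with $\Lambda_{\mathbf i}\ge r$. These sites have $|X_{\mathbf i}|\le h/2$, hence $K_{\mathbf i}\ge c$. By (10), $\mathbb ES\ge c\hat nr^{-\sigma}\ge c\hat nh^{1+1/a}$, which is of larger order than $\hat n^{1/2}$. Chebyshev's inequality gives $S\ge c\hat nr^{-\sigma}$ with probability tending to $1$.

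Let $S'$ count the sites of radius at least $r$ that cover some site of $I_{\mathbf n}$. Separating the sites within distance $\ell$ of $I_{\mathbf n}$ from the others gives
$$\mathbb ES'\le C\hat nr^{-\sigma-N}+C\ell^{-\sigma}\le C\hat nr^{-\sigma-N}.$$

Given all radii and all $V_{\mathbf j}$, the sum $\sum_{\mathbf i}w_{\mathbf i}Y_{\mathbf i}$ is centred normal. By the Cauchy–Schwarz and Markov inequalities, for large $\ell$ its conditional variance satisfies, with probability at least $1/2$,
$$\sum_{\mathbf j}\Big(\sum_{\mathbf i\in I_{\mathbf n}:\,\pi(\mathbf i)=\mathbf j}w_{\mathbf i}\Big)^2\ge\frac{c\,S^2}{(\hat nh)^2S'}\ge\frac{c\,\hat n\,r^{N-\sigma}}{(\hat nh)^2}\ge\frac{c\,h^{-\eta}}{\hat nh},\qquad \eta=1-\frac{\sigma-N}{\omega}.$$
Here $\eta>0$ because $\sigma<N(a+1)$. On the other hand, $(h+\varepsilon_{\mathbf n})^2=O(\log\hat n/(\hat nh))$, and $h^{-\eta}/\log\hat n\to\infty$. Hence $\hat\theta_x/(h+\varepsilon_{\mathbf n})$ is not bounded in probability. ∎
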